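# An Elementary Proof of Sloppiness in the Training Manifolds of Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao, Griniasty, Sun, Transtrum, Sethna and Chaudhari explained why gradient descent on a linear model explores a low-dimensional "hyper-ribbon" by bounding the eigenvalues of the PCA matrix of its trajectories. Their proof passes through two Lyapunov equations to an estimate of Zolotarev numbers, which rests on elliptic functions. We give a short, self-contained proof of their bound, with smaller constants. It uses (i) the min-max principle on a space of polynomials, (ii) the trapezoid rule for one convex function, and (iii) Weyl's inequality. Separately, we show that the first step, combined with Zolotarev's optimal rational function, doubles the decay rate of the contribution from the targets, as their experiments suggested.

## I. Introduction

Deep networks with very different architectures and training recipes follow nearly the same low-dimensional manifold in the space of predictions [2]. Mao et al. [1] analyzed this effect for linear regression. Their main result [1, Lemma 3] bounds the spectrum of the training trajectories in terms of the data, the scale of the initial weights and the number of updates. The purpose of this paper is to prove that result from first principles. We begin by locating the difficulty.

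**Finite-time Gramians.** The hard part of the problem is the matrix $\sum_{t<T}K_d^t\,yy^\top K_d^t$, where $K_d$ is one step of the dynamics and $y$ is the vector of targets. In [1] it is written as a difference of two infinite sums. It then solves a discrete Lyapunov equation whose forcing term has rank two, and a Cayley transform turns this into a continuous Lyapunov equation. Because the rank is two, a rational function of degree $k$ controls only the eigenvalue with index $2k+1$. The experiments in [1] suggest that this loss is an artifact. Kürschner [7] made a similar observation in continuous time.

**Optimal rational functions.** The rate in [1] comes from the work of Beckermann and Townsend [3], who use the best rational function of each degree. Their estimate draws on Zolotarev's solution of an extremal problem by elliptic functions, the Gauss and Landen transformations, product formulas for theta functions, and a bound on the Grötzsch ring function. Optimal functions were used earlier for Lyapunov equations by Sabino [5]; see [6] for an overview.

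**Equally spaced zeros.** Penzl [4] gave an elementary alternative in which the zeros are equally spaced on a logarithmic scale. For large condition numbers his bound has about half the optimal exponent. Substituting it into the argument of [1] therefore does not recover the result.

### A. Contributions of this manuscript

Our observation is that these two factors of two can be traded against each other. If we work with the trajectory itself, a rational function of degree $k$ controls the eigenvalue with index $k+1$. Equally spaced zeros are then good enough. The proof has three steps.

- **Reflecting zeros.** Reflecting $k$ zeros of a polynomial across the unit circle preserves its norm. This bounds the $(k+1)$-th eigenvalue at every training time (Lemma 1).
- **One integral.** The trapezoid rule for $\ln\coth x$ produces the rate in [1], including its constant $\pi^2/2$ (Lemma 2).
- **Adding the initialization.** As in [1], Weyl's inequality combines the two contributions to the spectrum (Theorem 3).

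No result of [1] or [3] is used in these steps. Section IV explains which ingredients are borrowed from earlier work.

## II. Training manifold for linear regression

### A. Data, training and initialization

Let the rows of $X\in\mathbb R^{n\times d}$ be the inputs and let $y\in\mathbb R^n$ be the targets. Under gradient descent on $\|Xw-y\|^2/(2n)$ with step-size $\alpha$, the residual $r_t=Xw_t-y$ is

$$
r_t=K_d^t\,r_0,\qquad K_d=I-\alpha K,\qquad K=XX^\top/n .
$$

Eigenvalues are always listed in decreasing order. We assume the following.

1. **Data:** $K$ is positive definite and $y\neq0$. We write $\kappa=\lambda_1^K/\lambda_n^K$.
2. **Training:** $0<\alpha\le1/\lambda_1^K$, and the trajectory is recorded at times $0,\dots,T-1$, where $T\ge1$.
3. **Initialization:** $Xw_0$ has mean zero and covariance $sK$ for some $s\ge0$.

The equation that defines the PCA matrix in [1], and the main bound there, are both written with $s=\sigma_w^2$. Some neighboring formulas use $s=n\sigma_w^2$, which corresponds to $w_0\sim N(0,\sigma_w^2I)$. Keeping $s$ free covers both normalizations.

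### B. Principal component analysis of the trajectories

Averaged over time and initializations, the covariance of the residuals is $P(T)=P_1(T)-\bar r\,\bar r^\top$, where $\bar r$ is the mean residual. Here $P_1=P_1^{\sigma_w}+P_1^y$, with

$$
TP_1^{\sigma_w}=s\sum_{t=0}^{T-1}K_d^{2t}K,\qquad
TP_1^y=\sum_{t=0}^{T-1}K_d^t\,yy^\top K_d^t. \tag{1}
$$

The eigenvalues of $P$ and $P_1$ interlace, and the object studied in [1] is $P_1$. We denote the eigenvalues of the two matrices in (1) by $\lambda_i^{\sigma_w}$ and $\lambda_i^y$, and set

$$
\rho=\exp\left(\frac{\pi^2}{2\ln(8\kappa-4)}\right),\qquad \eta=\frac{s}{\alpha\|y\|^2}.
$$

This $\rho$ is the same as in [1].

### C. The geometry of the training manifold

We treat the two matrices in (1) in turn. The numbered statements are proved in the Appendix.

**Contribution of the initialization.** Each eigenvalue $\lambda$ of $K$ gives the eigenvalue $s\lambda\sum_{t<T}(1-\alpha\lambda)^{2t}$ of $TP_1^{\sigma_w}$. The sum is at most $T$, and also at most $\sum_{t\ge0}(1-\alpha\lambda)^t=1/(\alpha\lambda)$. The resulting bound is nondecreasing in $\lambda$, so

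$$
\lambda_j^{\sigma_w}\le\frac s\alpha\min\{1,\alpha T\lambda_j^K\}. \tag{2}
$$

**Contribution of the targets.** The first lemma reduces the spectrum of $P_1^y$ to a scalar problem that does not involve $T$.

**Lemma 1.** *Let $0\le k<n$. Let $q,\tilde q$ be real polynomials of degree at most $k$ with $|q|=|\tilde q|$ on the unit circle, and suppose that $\tilde q$ has no zero in the spectrum of $K_d$. Then*

$$
\frac{\lambda_{k+1}^y}{\lambda_1^y}\le\max_{z\in\operatorname{spec}K_d}\left|\frac{q(z)}{\tilde q(z)}\right|^2 .
$$

We will take $q/\tilde q$ to be a product of factors $(z-p)/(1-pz)$. When $z=\tanh u$ and $p=\tanh v$, such a factor equals $\tanh(u-v)$. The second lemma bounds their product.

**Lemma 2.** *Divide a closed interval $J$ of length $\ell>0$ into $k\ge1$ equal cells with midpoints $u_1,\dots,u_k$. For every $u\in J$,*

$$
\prod_{j=1}^k\tanh^2(u-u_j)\le\exp\left(1-\frac{\pi^2k}{2(1+2\ell)}\right).
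$$

**Combining the two contributions.** These lemmas and (2) give the main result, in which $e=2.718\ldots$

**Theorem 3.** *For all integers $1\le k\le i\le n$,*

$$
\frac{\lambda_k^y}{\lambda_1^y}\le e\,\rho^{-(k-1)}, \tag{3}
$$

$$
\frac{\lambda_i^{P_1}}{\lambda_1^{P_1}}\le e\,\rho^{-(k-1)}+\eta\min\{1,\alpha T\lambda_{i-k+1}^K\}. \tag{4}
$$

The theorem makes no assumption on the shape of the spectrum of $K$, and the splitting index $k$ is free. Two choices of $k$ give the main result of [1].

**Corollary 4** ([1, Lemmas 3 and 1]). *Let $\lambda_i^K=e^{-(i-1)c}$ with $c>0$, and let $k^*=\min\{\ln(2T\alpha)/(2c),\,n/2\}$. For $1\le i\le n$,*

$$
\frac{\lambda_i^{P_1}}{\lambda_1^{P_1}}\le
\begin{cases}
\min\{1,\ 4\rho^{-(i-1)}+\eta\}, & i\le2k^*,\\[3pt]
4\rho^{-(k^*-1)}+\eta\min\{1,2\alpha T\lambda_{i-k^*+1}^K\}, & i>2k^*.
\end{cases} \tag{5}
$$

*Moreover, whenever $1\le 1+2i\le n$,*

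$$
\frac{\lambda_{1+2i}^y}{\lambda_1^y}\le\frac{4\rho^{-2i}}{(1+\rho^{-4i})^2}. \tag{6}
$$

In [1], $k^*$ is used as an eigenvalue index and so is treated as an integer. The bound (5) holds with either rounding. A remark in the Appendix shows that it also holds without rounding, if $\lambda_x^K$ is read as $e^{-(x-1)c}$ for real $x$.

## III. Variants of the argument

Nothing in this section is needed for Theorem 3 or Corollary 4.

**Kernel machines and noisy updates.** The bound (3) holds for any positive definite $K$, including the Gram matrix of a kernel. Suppose that the residuals have finite variance and mean $-K_d^ty$. This is so for a centered initialization, even when centered noise is added to the updates. Then $\sum_{t<T}\mathbb E[r_tr_t^\top]=TP_1^y+W$, where $W=\sum_{t<T}\operatorname{Cov}(r_t)$ is positive semi-definite. The proof of (4) applies to this matrix, with $\lambda_{i-k+1}^W/\|y\|^2$ as the second term.

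**Optimal zeros.** Mao et al. observed numerically that $\lambda_i^y$ decays about twice as fast as their bound, and suggested that a better use of the displacement structure might explain this. Applying Lemma 1 to Zolotarev's function proves the faster rate.

**Proposition 5.** *For every $T\ge1$ and $0\le k<n$, we have $\lambda_{k+1}^y/\lambda_1^y\le4\rho^{-2k}$. Hence the first term in (4) may be replaced by $4\rho^{-2(k-1)}$.*

This is the only statement in the paper that depends on [3].

## IV. Discussion

**Relation to earlier work.** The decomposition (1) and the use of Weyl's inequality come from [1]. Lemma 1 is a polynomial version of a classical argument with Blaschke products, used by Fisher and Micchelli [8] to study widths of sets of analytic functions. Its infinite-time counterpart is the bound obtained from the alternating direction implicit iteration [4, 6]. It can also be deduced from [3, Theorem 2.1], because Krylov matrices have displacement rank one, as noted there.

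The choice of zeros in Lemma 2, and the product to which its first step reduces, are those of Penzl [4]. Estimating such a product through the series of a logarithm goes back at least to Newman [9]. Our contribution is to combine these ideas at finite training time, with a closed-form estimate sharp enough to reach the constants of [1].

**What has been simplified.** The only earlier proof of (5) that we know is the one in [1], together with the parts of [3] on which it relies. The present proof needs no Lyapunov equation, displacement-rank theorem, extremal problem or elliptic function. It also needs no separate cases for short and long training times. Finally, (3) holds at every index. The first line of (5) uses such a bound at even indices as well, whereas (6) covers only the odd ones.

## Appendix: Proofs

We use two textbook facts about real symmetric $m\times m$ matrices [10, Ch. 4]. They are the min-max principle and Weyl's inequality:

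$$
\lambda_{k+1}^A=\min_{\dim V=m-k}\ \max_{0\ne v\in V}\frac{v^\top Av}{\|v\|^2},
\qquad
\lambda_i^{A+B}\le\lambda_k^A+\lambda_{i-k+1}^B\quad(1\le k\le i\le m).
$$

**Proof of Lemma 1.** Let $M=[\,y,\ K_dy,\ \dots,\ K_d^{T-1}y\,]$. Then $TP_1^y=MM^\top$ and $\lambda_1^y=\|M\|^2$. If $k\ge T$ then $\lambda_{k+1}^y=0$, so assume $k<T$.

Identify a real polynomial $g$ of degree less than $T$ with its vector of coefficients in $\mathbb R^T$. Then

$$
Mg=g(K_d)\,y,\qquad \|g\|^2=\frac1{2\pi}\int_0^{2\pi}|g(e^{\mathrm i\theta})|^2\,d\theta .
$$

The polynomials $qg$ with $\deg g<T-k$ form a subspace of dimension $T-k$. For each of them, $\tilde qg$ also has degree less than $T$, and $\|\tilde qg\|=\|qg\|$ by the integral formula. Let $\beta$ be the maximum of $|q/\tilde q|$ on the spectrum of the symmetric matrix $K_d$. Then

$$
\|M(qg)\|=\big\|q(K_d)\,\tilde q(K_d)^{-1}M(\tilde qg)\big\|\le\beta\,\|M\|\,\|qg\| .
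$$

By the min-max principle, the $(k+1)$-th eigenvalue of $M^\top M$ is at most $\beta^2\lambda_1^y$. That eigenvalue equals $\lambda_{k+1}^y$. ∎

**Proof of Lemma 2.** Let $h=\ell/k$, $f(x)=\ln\coth x$ and $f_j=f\big((j-\frac12)h\big)$. For each $j\le k$, the point $u$ lies in a block of $j$ consecutive cells. Its $j$-th nearest midpoint is therefore within distance $(j-\frac12)h$, and so

$$
\prod_{j=1}^k\tanh^2(u-u_j)\le\exp\Big(-2\sum_{j=1}^kf_j\Big). \tag{7}
$$

Since $f'(x)=-2/\sinh2x$, the function $f$ is decreasing and convex. We bound its integral over $(0,\ell]$ piece by piece.

- On $(0,h/2]$, concavity of $\tanh$ gives $\tanh x\ge\frac{2x}h\tanh\frac h2$. Thus $f(x)\le f_1+\ln\frac h{2x}$, and the integral is at most $\frac h2(f_1+1)$.
- On $[(j-\frac12)h,(j+\frac12)h]$ with $1\le j<k$, convexity bounds the integral by the trapezoid $\frac h2(f_j+f_{j+1})$.
- On $[\ell-h/2,\ell]$, monotonicity bounds the integral by $\frac h2f_k$.

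Add these bounds, and integrate the series $f(x)=2\sum_{m\text{ odd}}e^{-2mx}/m$ term by term:

$$
\frac h2\Big(1+2\sum_{j=1}^kf_j\Big)\ge\int_0^\ell f
=\sum_{m\text{ odd}}\frac{1-e^{-2m\ell}}{m^2}
\ge\frac{\pi^2}8\big(1-e^{-2\ell}\big)
\ge\frac{\pi^2}8\cdot\frac{2\ell}{1+2\ell}.
$$

The last step uses $e^{2\ell}\ge1+2\ell$. Since $h=\ell/k$, we obtain $2\sum_jf_j\ge\frac{\pi^2k}{2(1+2\ell)}-1$. Substituting this in (7) proves the lemma. ∎

**Proof of Theorem 3.** Define $\ell$ by $1+2\ell=\ln(8\kappa-4)$. Since $e<4$, we have $2\ell>\ln(2\kappa-1)\ge0$.

An eigenvalue $1-\alpha\lambda$ of $K_d$ equals $\tanh u$ for $u=\frac12\ln\big(\frac2{\alpha\lambda}-1\big)$. The largest and smallest of these values of $u$ differ by

$$
\frac12\ln\Big(1+\frac{2\kappa-2}{2-\alpha\lambda_1^K}\Big)\le\frac12\ln(2\kappa-1), \tag{8}
$$

so they all lie in an interval $J$ of length $\ell$. For $1\le k<n$, take the midpoints $u_j$ of Lemma 2 and put

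$$
p_j=\tanh u_j,\qquad q(z)=\prod_{j=1}^k(z-p_j),\qquad\tilde q(z)=\prod_{j=1}^k(1-p_jz).
$$

We have $|z-p_j|=|1-p_jz|$ when $|z|=1$, and $\tilde q$ has no zero in $[-1,1]$. At $z=\tanh u$, the ratio $q/\tilde q$ equals $\prod_j\tanh(u-u_j)$. Lemmas 1 and 2 therefore give $\lambda_{k+1}^y/\lambda_1^y\le e\rho^{-k}$. This is trivially true for $k=0$ as well, which proves (3).

Every summand in (1) is positive semi-definite and one of them is $yy^\top$. Hence $T\lambda_1^{P_1}\ge\lambda_1^y\ge\|y\|^2$. By Weyl's inequality,

$$
\frac{\lambda_i^{P_1}}{\lambda_1^{P_1}}\le\frac{\lambda_k^y}{\lambda_1^y}+\frac{\lambda_{i-k+1}^{\sigma_w}}{\|y\|^2}.
$$

Inserting (2) and (3) gives (4). ∎

**Proof of Corollary 4.** The ratio in (5) is always at most $1$. For the first line, take $k=i$ in (4). For the second line, take $k=k^*$ if $k^*\ge1$. If $k^*<1$, the right-hand side exceeds $4$ and there is nothing to prove.

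For (6), put $\tau=\rho^{-2i}\in(0,1]$. By (3), it suffices to show that $\min\{1,e\tau\}\le4\tau/(1+\tau^2)^2$. For $\tau\le1/e$, this follows from $e(1+e^{-2})^2<4$. On $[1/e,1]$, it holds because the concave function $4\tau-(1+\tau^2)^2$ is nonnegative at both endpoints. ∎

**Remark (unrounded $k^*$).** Suppose that $k^*$ is kept real and $\lambda_x^K=e^{-(x-1)c}$. Only the second line of (5) needs attention. It is trivial unless $\rho^{k^*-1}>4$, in which case $k^*>1$, $n\ge3$, and both roundings of $k^*$ lie in $[1,i]$. Comparing term by term, (4) implies (5) whenever

$$
k^*-\frac{\ln(4/e)}{\ln\rho}\le k\le k^*+\frac{\ln2}c .
$$

If this interval has length at least $1$, it contains one of the two roundings. Put $x=c/\ln2$. For $x\le1$ the length is clearly at least $1$. For $x>1$ we have $\kappa>2^{n-1}$, and the inequality $\rho^{n/2-1}>4$ then rules out $n=3$ and $n=4$. So $n\ge5$ and $\ln(8\kappa-4)\ge\ln(4\kappa)\ge(4x+2)\ln2$. Since $2\ln2\cdot\ln(4/e)/\pi^2>1/19$, the length exceeds $1/x+(4x+2)/19$. This is greater than $1$, because $4x^2-17x+19$ has no real root.

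**Proof of Proposition 5.** The claim is trivial for $k=0$. It is also trivial for $\kappa=1$, when $P_1^y$ has rank one. Otherwise we use the following result [3, Theorem 3.3, Corollary 3.2 and the estimate after that corollary]. For $0<a<b$ and $k\ge1$, there is a ratio $R=F/G$ of coprime real polynomials of degree at most $k$ such that $|R|=1$ on the imaginary axis and

$$
R^2\le4\exp\left(-\frac{\pi^2k}{\ln(4b/a)}\right)\quad\text{on }[-b,-a].
$$

The map $\phi(z)=(z-1)/(z+1)$ sends the unit circle, apart from $z=-1$, to the imaginary axis. It also sends $\tanh u$ to $-e^{-2u}$. By (8), it maps the spectrum of $K_d$ into an interval $[-b,-a]$ with $b/a=2\kappa-1$. Since $R$ is bounded on this interval, $G$ has no zero there.

Apply Lemma 1 with $q(z)=(z+1)^kF(\phi(z))$ and $\tilde q(z)=(z+1)^kG(\phi(z))$. This gives $\lambda_{k+1}^y/\lambda_1^y\le4\rho^{-2k}$. The last paragraph of the proof of Theorem 3 then gives the improved form of (4). ∎
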